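\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gr}{graph}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bA}{\mathbf A}
\newcommand{\bM}{\mathbf M}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

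\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dual Bregman representations of regular exponential families:\\ a short proof from the normalization equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a regular exponential family is governed by a Bregman divergence whose second argument is the expectation parameter. Fall, Barat and Dobigeon recently showed that the ways of exchanging the two arguments, at the price of a weight and a change of coordinates, are described by projective maps. Their main theorem states that each invertible matrix with a positive weight yields a unique normalized representation, whose generator is a smooth Legendre function on an open convex set. We give shorter proofs of both results at full strength. The characterization follows from linear independence, under weaker hypotheses. For existence, we define the generator as the solution of a scalar normalization equation. Its graph is then the graph of the log-partition function in other linear coordinates, which provides the domain and the dual coordinates together. The proofs need no Jacobian determinant, no block-inverse identity and no invariance of domain.
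\end{abstract}

\noindent\textbf{Keywords:} Bregman divergences, regular exponential families, Legendre duality, projective maps, implicit functions

\section{Introduction}

Exponential families link statistics to convex analysis through their log-partition function $\psi$ \citep{BN}. When the family is regular and minimal, the negative log-likelihood equals, up to a term free of the parameter, the Bregman divergence $d_f(\by,\bx)$ generated by $f=\psi^*$ \citep{Banerjee}. Here $\by$ is the sufficient statistic and $\bx$ is the expectation parameter. A Bregman divergence is convex in its first argument but need not be convex in the second. It is therefore useful to move the parameter to the first position, by finding a generator $h$, coordinates $\tau$ and a positive weight $g$ such that
\begin{equation}\label{eq:main}
d_f(\by,\bx)=g(\by)\,d_h\bigl(\tau(\bx),\tau(\by)\bigr).
\end{equation}

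\citet{FBD} call \eqref{eq:main} a dual Bregman representation and describe all of them. Their Theorem~2 shows that $\nabla h\circ\tau$ must be a projective map with denominator $g$. Their main result, Theorem~4, shows that every projective map with positive denominator occurs, for a unique normalized pair $(h,\tau)$. Its substance is global: $\tau$ is a diffeomorphism onto a convex set, this set is the whole domain of $h$, and $h$ is of Legendre type. Their proof defines $\tau$ by a formula and $h$ by a supremum, and then has to reconcile the two definitions. We know of no other proof.

Several ingredients have a longer history. The closest work is that of \citet[Sections~2.2 and~3.4]{HL}, which continues \citet{LM} and \citet{Hassairi}. To classify exponential families, these authors move the graph of $\psi$ by an invertible linear map of $\R^{n+1}$. They write the implicit equation of the image and relate the transformation to a projective map of the means. Those statements are local. The same implicit equation and the same picture appear in \citet[Corollary~5 and Remark~5]{FBD}, as consequences of their theorem. On the side of divergences, the scaled Bregman theorem of \citet{NMO} gives the corresponding identity for the maps $\bx\mapsto\bx/g(\bx)$ with $g$ affine. The description of a divergence as a pairing between points and tangent hyperplanes is found in \citet{Kurose} and \citet{NPS}.

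This note shows that the global theorem has a short proof once the implicit equation is taken as the \emph{definition} of $h$. The equation reads $G(\bt,s)=0$, where $G$ is convex and the condition $g>0$ says exactly that $\partial_sG<0$. Solving for $s$ is then a problem in one real variable. The theorems are due to \citet{FBD}, and our contribution lies in the proofs, which use none of the results of that paper.
\begin{itemize}
\item Theorem~\ref{thm:char}, the projective characterization, is obtained by linear algebra. The equivalence needs neither second derivatives nor continuity of $\tau$.
\item Theorem~\ref{thm:exist}, on existence and uniqueness, is obtained with all its conclusions from one elementary lemma on implicit functions.
\item Corollary~\ref{cor:explicit} reads the explicit formulas off this construction.
\end{itemize}

Section~\ref{sec:background} collects the textbook facts that we use. Section~\ref{sec:dual} states the results and compares the two approaches, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the complete proofs.

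\section{Background and preliminaries}\label{sec:background}

Throughout, $n\ge1$, and $(\bu;v)\in\R^{n+1}$ is the column obtained by stacking $\bu\in\R^n$ and $v\in\R$. A convex function given only on a convex set is extended by $+\infty$. Graphs are taken over the effective domain, and a function is \emph{closed} when it is lower semicontinuous.

\subsection{Legendre duality}

The conjugate of a proper convex function $\varphi$ is $\varphi^*(\bu)=\sup_{\bx}\{\ip{\bu}{\bx}-\varphi(\bx)\}$. Wherever $\varphi$ is differentiable, the tangent inequality gives the Fenchel equality
\begin{equation}\label{eq:fenchel}
\varphi^*(\nabla\varphi(\bx))=\ip{\nabla\varphi(\bx)}{\bx}-\varphi(\bx).
\end{equation}

\begin{definition}[Legendre type]
A closed proper convex function $\varphi$ is of Legendre type if $C=\inte(\dom\varphi)$ is nonempty, $\varphi$ is differentiable and strictly convex on $C$, and $\|\nabla\varphi(\bx_k)\|\to\infty$ whenever $\bx_k\in C$ tends to a boundary point of $C$.
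\end{definition}

For such a function, $\nabla\varphi$ is a bijection from $C$ onto $\inte(\dom\varphi^*)$, with inverse $\nabla\varphi^*$ \citep[Theorem~26.5]{Rock}.

\subsection{Bregman geometry}

\begin{definition}[Bregman divergence]
For $\varphi$ differentiable on an open convex set,
\[
d_\varphi(\by,\bx)=\varphi(\by)-\varphi(\bx)-\ip{\nabla\varphi(\bx)}{\by-\bx}.
\]
\end{definition}

Thus $\varphi-d_\varphi(\cdot,\bx)$ is the affine function tangent to $\varphi$ at $\bx$, and $d_\varphi\ge0$ when $\varphi$ is convex. If $h$ is convex and differentiable and $\bxi=\nabla h\circ\tau$, then \eqref{eq:fenchel} gives
\begin{equation}\label{eq:FY}
d_h\bigl(\tau(\bx),\tau(\by)\bigr)=h^*(\bxi(\by))-\bigl[\ip{\tau(\bx)}{\bxi(\by)}-h(\tau(\bx))\bigr].
\end{equation}

\subsection{Regular exponential families}

Consider the densities $\exp(\ip{\btheta}{\by}-\psi(\btheta))\,p_0(\by)$ with respect to a measure $\mu$ on $\R^n$, where
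\[
\psi(\btheta)=\log\int e^{\ip{\btheta}{\by}}p_0(\by)\,\mu(d\by).
\]
The family is \emph{regular} if $\Theta=\dom\psi$ is nonempty and open, and \emph{minimal} if $p_0\mu$ is not carried by an affine hyperplane. Put $f=\psi^*$ and $\X=\inte(\dom f)$. A regular minimal family has the following classical properties (\citealp[Chapters~7--9]{BN}; \citealp[Theorems~12.2 and~26.5]{Rock}), from which \citet{FBD} also start.
\begin{enumerate}[label=(E\arabic*)]
\item $\psi$ is closed, proper and convex, with open domain $\Theta$, and $f^*=\psi$.
\item $\psi$ is $C^\infty$ on $\Theta$, with $\nabla^2\psi\succ0$.
\item $\nabla\psi:\Theta\to\X$ is a $C^\infty$ diffeomorphism with inverse $\nabla f$. Hence $\nabla^2f\succ0$ on $\X$.
\end{enumerate}

\section{Dual Bregman representations}\label{sec:dual}

\subsection{Projective characterization}

The first result identifies the data for which \eqref{eq:main} holds.

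\begin{theorem}[Projective characterization]\label{thm:char}
Let $\X$ and $\T$ be nonempty open convex subsets of $\R^n$. Let $f:\X\to\R$ be differentiable, $h:\T\to\R$ differentiable and strictly convex, $\tau:\X\to\T$ surjective, and $g:\X\to(0,\infty)$ arbitrary. Put $\bxi=\nabla h\circ\tau$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Identity \eqref{eq:main} holds for all $\bx,\by\in\X$.
\item There are an invertible matrix $\bM=\begin{pmatrix}\bA&\bb\\ \bc^\top&d\end{pmatrix}$ of order $n+1$, a vector $\bzeta\in\R^n$ and a scalar $\kappa$ such that, on $\X$,
\begin{gather}
g(\bx)=\bc^\top\bx+d,\qquad \bxi(\bx)=\frac{\bA\bx+\bb}{g(\bx)},\label{eq:proj}\\
f(\bx)=g(\bx)\,h^*(\bxi(\bx))+\bzeta^\top\bx+\kappa.\label{eq:persp}
\end{gather}
\end{enumerate}
If these conditions hold, $f$ and $h$ are $C^2$, and $\tau$ is $C^1$ with Jacobian matrix $J_\tau$, then
\begin{equation}\label{eq:hess}
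\nabla^2f(\bx)=g(\bx)\,J_\tau(\bx)^\top\nabla^2h(\tau(\bx))\,J_\tau(\bx).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:char}. This statement contains Theorem~2 of \citet{FBD}, where $f$ and $h$ are both $C^2$ and strictly convex and $\tau$ is a $C^1$ diffeomorphism.

\subsection{Existence and uniqueness}

The main result goes in the other direction, from the matrix to the representation. It is Theorem~4 of \citet{FBD}.

\begin{theorem}[Existence and uniqueness]\label{thm:exist}
Let $\psi$ be the log-partition function of a regular minimal exponential family, $f=\psi^*$ and $\X=\inte(\dom f)$. Let $\bM$ be an invertible matrix, partitioned as above, with $\bc^\top\bx+d>0$ on $\X$. Define $g$ and $\bxi$ by \eqref{eq:proj}. Exactly one pair $(h,\tau)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\tau$ is a $C^\infty$ diffeomorphism from $\X$ onto a nonempty open convex set $\T$.
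\item $h$ is closed, convex and of Legendre type, $\dom h=\T$, and $h$ is $C^\infty$ on $\T$ with $\nabla^2h\succ0$.
\item $\nabla h\circ\tau=\bxi$, and \eqref{eq:persp} holds with $\bzeta=\mathbf 0$ and $\kappa=0$.
\end{enumerate}
This pair satisfies \eqref{eq:main} and \eqref{eq:hess} for all $\bx,\by\in\X$.
\end{theorem}

The proof, in Appendix~\ref{app:exist}, rests on two objects. The first is the linear map
\begin{equation}\label{eq:L}
L(\bt,s)=(\btheta,r),\qquad \btheta=\bA^\top\bt-s\,\bc,\qquad r=s\,d-\bb^\top\bt.
\end{equation}
It is invertible because $(\btheta;-r)=\bM^\top(\bt;-s)$. The second is the function
\begin{equation}\label{eq:G}
G(\bt,s)=\psi(\btheta)-r=\psi(\bA^\top\bt-s\,\bc)+\bb^\top\bt-s\,d.
\end{equation}
We define $h(\bt)$ as the root $s$ of $G(\bt,s)=0$. This is a normalization equation, since
\[
e^{G(\bt,s)}=\int\exp\bigl(\ip{\bt}{\bA\by+\bb}-s\,(\bc^\top\by+d)\bigr)\,p_0(\by)\,\mu(d\by).
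\]
The formulas of \citet[Corollary~5]{FBD} follow, as shown in Appendix~\ref{app:explicit}.

\begin{corollary}[Explicit formulas]\label{cor:explicit}
For the pair of Theorem~\ref{thm:exist} and $\bt\in\T$, the number $h(\bt)$ is the only root of $G(\bt,\cdot)$. For $\bx\in\X$ and $\bt\in\R^n$,
\[
\begin{pmatrix}\tau(\bx)\\-h(\tau(\bx))\end{pmatrix}
=\bM^{-\top}\begin{pmatrix}\nabla f(\bx)\\-\psi(\nabla f(\bx))\end{pmatrix},
\qquad
h(\bt)=\sup_{\by\in\X}\Bigl\{\ip{\bt}{\bxi(\by)}-\frac{f(\by)}{g(\by)}\Bigr\}.
\]
Moreover $\inte(\dom h^*)=\bxi(\X)$. On this set $\nabla h^*=\tau\circ\bxi^{-1}$ and $h^*(\bu)=\lambda f(\bz/\lambda)$, where $(\bz;\lambda)=\bM^{-1}(\bu;1)$.
\end{corollary}

\begin{remark}[Role of the assumptions]
Only (E1)--(E3) are used, so $\psi$ need not come from a measure. If $C^\infty$ is replaced by $C^k$ in (E2) and by $C^{k-1}$ in (E3), with $k\ge2$, the same proof gives $h$ of class $C^k$ and a $C^{k-1}$ diffeomorphism $\tau$. The case $k=2$ is the extension noted in \citet[Remark~3]{FBD}.
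\end{remark}

\begin{remark}[Poisson distribution]
Take $\psi(\theta)=e^\theta$ and $\bM=\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$, so that $g(x)=x$ on $\X=(0,\infty)$. Then $G(t,s)=e^{-s}-t$ has a root exactly when $t>0$. This gives $\T=(0,\infty)$, the Burg entropy $h(t)=-\log t$, and $\tau(x)=x$.
\end{remark}

\subsection{Discussion: comparison with the original proofs}

Table~\ref{tab:compare} lists the arguments of \citet[Appendices~A.1 and~A.4]{FBD} that are replaced. The main saving is that $h$ and $\tau$ now come from the same hypersurface $\{G=0\}$, so their domains match by construction. The scalar implicit function theorem is used once, in place of the inverse function theorem.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.9cm}p{5.9cm}p{4.7cm}}
\toprule
\textbf{Property}&\textbf{Original argument}&\textbf{Present argument}\\
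\midrule
$g$ and $g\bxi$ affine & Differentiate \eqref{eq:main} and invert $J_\tau$ & Linear independence\\
$\bM$ invertible & Invariance of domain & $h$ is affine on no segment\\
\eqref{eq:proj}, \eqref{eq:persp} imply \eqref{eq:main} & Determinant of $J_{\bxi}$, gradient of a perspective function & Uniqueness of the tangent\\
$\dom h=\tau(\X)$ & Evaluate a supremum, then prove two inclusions & $L$ maps one graph onto the other\\
$\tau$ diffeomorphism & Unique maximizer, determinant of $J_\tau$ & Explicit smooth inverse\\
$\nabla^2h\succ0$ & Identities between the blocks of $\bM$ and $\bM^{-\top}$ & Formula \eqref{eq:hess}, already needed for Theorem~\ref{thm:char}\\
\bottomrule
\end{tabular}
\caption{Arguments used in the two proofs.}
\label{tab:compare}
\end{table}

Three devices are shared with the original proofs. They are the subtraction of an identity at two base points, the use of the openness of $\Theta$ to turn an inequality into an equality, and the standard argument for the growth of $\nabla h$ at the boundary. The linear independence argument is the classical one for functional equations involving finite sums of products \citep{Aczel,Neuman}. Recovering a Hessian from the expansion of a divergence on the diagonal is standard in information geometry \citep{AN}.

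\section{Conclusion}\label{sec:conclusion}

Both theorems come from writing the tangents of $f$ in a new basis of the affine functions, namely the components of $\bM(\by;1)$. Linear independence shows that every dual Bregman representation provides such a basis. Conversely, the change of basis moves the epigraph of $\psi$ linearly. Positivity of the weight and regularity of the family ensure that the image is again the epigraph of a smooth function with open domain.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

The Hessian formula does not depend on convexity. We prove it first, so that both theorems can use it.

\begin{lemma}[Expansion on the diagonal]\label{lem:hess}
If $f$ and $h$ are $C^2$, $\tau$ is $C^1$ and $g$ is continuous, then \eqref{eq:main} implies \eqref{eq:hess}.
\end{lemma}

\begin{proof}
For a $C^2$ function $\varphi$, Taylor's formula gives
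\[
d_\varphi(\bu,\bu')=\tfrac12(\bu-\bu')^\top\nabla^2\varphi(\bz)(\bu-\bu')+o(\|\bu-\bu'\|^2)\qquad\text{as }\bu,\bu'\to\bz.
\]
Put $\by=\bx+\varepsilon\bv$ in \eqref{eq:main}, so that $\tau(\by)-\tau(\bx)=\varepsilon J_\tau(\bx)\bv+o(\varepsilon)$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ shows that the two symmetric matrices in \eqref{eq:hess} have the same quadratic form.
\end{proof}

To prove the equivalence, set
\[
U(\bx)=\bigl(\tau(\bx);-h(\tau(\bx))\bigr),\qquad
V(\by)=g(\by)\bigl(\bxi(\by);1\bigr),\qquad
a(\by)=f(\by)-g(\by)h^*(\bxi(\by)).
\]
Condition (b) says that $a$ is affine and that $V(\by)=\bM(\by;1)$ with $\bM$ invertible. By \eqref{eq:FY},
\begin{equation}\label{eq:sep}
f(\by)-g(\by)\,d_h\bigl(\tau(\bx),\tau(\by)\bigr)=a(\by)+\ip{U(\bx)}{V(\by)}.
\end{equation}
Condition (a) says that, for each $\bx$, this function of $\by$ is the tangent to $f$ at $\bx$.

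\medskip\noindent\emph{Sufficiency.}
Under (b), the right side of \eqref{eq:sep} is affine in $\by$. The left side is at most $f(\by)$, with equality at $\by=\bx$. An affine minorant that touches a differentiable function at an interior point is its tangent there. This proves (a).

\medskip\noindent\emph{Necessity.}
Under (a), the function \eqref{eq:sep} is affine in $\by$ for each $\bx$. By subtraction, $\ip{U(\bx)-U(\bx')}{V(\cdot)}$ is affine for all $\bx,\bx'\in\X$. The differences $U(\bx)-U(\bx')$ span $\R^{n+1}$. Indeed, if $(\bu;v)$ is orthogonal to all of them, then $\ip{\bu}{\bt}-v\,h(\bt)$ is constant on $\tau(\X)=\T$. Strict convexity forces $v=0$, and then $\bu=\mathbf 0$ because $\T$ is open. Hence every component of $V$ is affine, that is, $V(\by)=\bM(\by;1)$ for some square matrix $\bM$. By \eqref{eq:sep}, $a$ is affine too.

If $(\bu;v)^\top\bM=0$, then $(\bu;v)$ is orthogonal to every $V(\by)$, so $\ip{\bu}{\nabla h(\bt)}=-v$ on $\T$. Thus $h$ is affine on every segment of $\T$ with direction $\bu$. Strict convexity forces $\bu=\mathbf 0$, and then $v=0$. So $\bM$ is invertible, and (b) holds.

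\medskip
Finally, $g$ is continuous under (b), and Lemma~\ref{lem:hess} gives \eqref{eq:hess}.\qed

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}

The global part of the theorem comes from the following lemma.

\begin{lemma}[Convex implicit function]\label{lem:implicit}
Let $G:\R^n\times\R\to\R\cup\{+\infty\}$ be closed and convex, with an open domain on which $G$ is $C^\infty$ and $\partial_sG<0$. Put $h(\bt)=\inf\{s:G(\bt,s)\le0\}$, with $\inf\emptyset=+\infty$. Then $h>-\infty$ and
\begin{equation}\label{eq:sets}
\epi h=\{G\le0\},\qquad \gr h=\{G=0\}.
\end{equation}
The function $h$ is closed and convex, and $\dom h$ is open and convex. On its domain, $h$ is $C^\infty$ and $\nabla h(\bt)=-(\nabla_{\bt}G/\partial_sG)(\bt,h(\bt))$.
\end{lemma}

\begin{proof}
Fix $\bt$ such that $I=\{s:G(\bt,s)\le0\}$ is nonempty. Since $G$ is closed and convex, $I$ is an interval that is closed in $\R$. It lies in the domain of $G(\bt,\cdot)$, an open interval on which this function is continuous and strictly decreasing. Hence $I$ has no largest element. It is bounded below, because $G(\bt,\cdot)$ lies above a tangent line of negative slope. Therefore $I=[h(\bt),\infty)$ with $h(\bt)$ finite. We have $G(\bt,h(\bt))=0$, since a negative value would put smaller numbers in $I$ by continuity. By strict monotonicity there is no other root. This proves \eqref{eq:sets}. In particular $\epi h$ is closed and convex, so $h$ is closed and convex and $\dom h$ is convex.

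Let $\bt_0\in\dom h$. The implicit function theorem at $(\bt_0,h(\bt_0))$ gives a $C^\infty$ function $\sigma$ with $G(\bt,\sigma(\bt))=0$ on a neighborhood of $\bt_0$. By \eqref{eq:sets}, this neighborhood lies in $\dom h$, and $h=\sigma$ on it. Differentiating $G(\bt,h(\bt))=0$ gives the gradient.
\end{proof}

We now prove the theorem, with $L$ and $G$ given by \eqref{eq:L} and \eqref{eq:G}. Expanding \eqref{eq:L} shows that, for $(\btheta,r)=L(\bt,s)$,
\begin{equation}\label{eq:pair}
\ip{\btheta}{\by}-r=g(\by)\bigl[\ip{\bt}{\bxi(\by)}-s\bigr],\qquad \by\in\X.
\end{equation}

\medskip\noindent\emph{i) The generator.}
By (E1) and (E2), $G$ is closed and convex, and it is $C^\infty$ on its open domain $L^{-1}(\Theta\times\R)$. At a point of this domain, $\bx=\nabla\psi(\btheta)$ lies in $\X$ by (E3), and
\begin{equation}\label{eq:gradG}
\nabla_{\bt}G=\bA\bx+\bb,\qquad \partial_sG=-g(\bx)<0.
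\end{equation}
Lemma~\ref{lem:implicit} therefore provides a closed convex function $h$, of class $C^\infty$ on the open convex set $\T=\dom h$, whose graph is $\{G=0\}=L^{-1}(\gr\psi)$. In particular, $\T$ is nonempty.

\medskip\noindent\emph{ii) The coordinates.}
Since $L$ maps the graph of $h$ bijectively onto that of $\psi$, the relation $L(\bt,h(\bt))=(\btheta,\psi(\btheta))$ defines a bijection between $\T$ and $\Theta$. It is $C^\infty$ in both directions: $\btheta$ is the first component of $L(\bt,h(\bt))$, and $\bt$ is the first component of $L^{-1}(\btheta,\psi(\btheta))$. Composing with $\nabla f:\X\to\Theta$ gives a $C^\infty$ diffeomorphism $\tau:\X\to\T$ such that
\begin{equation}\label{eq:graph}
L\bigl(\tau(\bx),h(\tau(\bx))\bigr)=\bigl(\nabla f(\bx),\psi(\nabla f(\bx))\bigr).
\end{equation}
As $\nabla\psi(\nabla f(\bx))=\bx$, Lemma~\ref{lem:implicit} and \eqref{eq:gradG} give $\nabla h(\tau(\bx))=\bxi(\bx)$.

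\medskip\noindent\emph{iii) The divergence identity.}
Insert \eqref{eq:graph} into \eqref{eq:pair}. By \eqref{eq:fenchel}, the left side becomes the tangent to $f$ at $\bx$, so
\begin{equation}\label{eq:tangent}
f(\by)-d_f(\by,\bx)=g(\by)\bigl[\ip{\tau(\bx)}{\bxi(\by)}-h(\tau(\bx))\bigr],\qquad \bx,\by\in\X.
\end{equation}
For $\bx=\by$, by \eqref{eq:fenchel} applied to $h$, this reads $f(\by)=g(\by)h^*(\bxi(\by))$, which completes (c). Subtracting \eqref{eq:tangent} from this equality and using \eqref{eq:FY} gives \eqref{eq:main}.

\medskip\noindent\emph{iv) Legendre type.}
Lemma~\ref{lem:hess} now gives \eqref{eq:hess}. Since $\nabla^2f\succ0$, $g>0$ and $J_\tau$ is invertible, $\nabla^2h\succ0$ on $\T$, and $h$ is strictly convex there. Let $\bt_k\in\T$ tend to a boundary point of $\T$. That point is outside the open set $\T=\dom h$, so $h(\bt_k)\to\infty$ because $h$ is closed. For a fixed $\bt\in\T$, convexity gives
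\[
h(\bt_k)\le h(\bt)+\|\nabla h(\bt_k)\|\,\|\bt_k-\bt\|,
\]
whence $\|\nabla h(\bt_k)\|\to\infty$. This completes (b).

\medskip\noindent\emph{v) Uniqueness.}
Any pair with properties (a)--(c) satisfies \eqref{eq:main}, by Theorem~\ref{thm:char}. It then satisfies \eqref{eq:tangent}, by (c) and \eqref{eq:FY}. An affine function on the open set $\X$ determines its coefficients, so \eqref{eq:tangent} and \eqref{eq:pair} imply \eqref{eq:graph}. Since $L$ is injective, \eqref{eq:graph} determines $\tau$, and it determines $h$ on $\tau(\X)=\dom h$.\qed

\subsection{Proof of Corollary~\ref{cor:explicit}}\label{app:explicit}

The statement on the root is \eqref{eq:sets}, and the matrix formula is \eqref{eq:graph}. The supremum defining a conjugate may be restricted to the relative interior of the domain \citep[Corollary~12.2.2]{Rock}, so $\psi(\btheta)=\sup_{\by\in\X}\{\ip{\btheta}{\by}-f(\by)\}$ on $\R^n$. With $(\btheta,r)=L(\bt,s)$, relations \eqref{eq:sets} and \eqref{eq:pair} then give
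\[
h(\bt)\le s\iff\psi(\btheta)\le r\iff \ip{\bt}{\bxi(\by)}-\frac{f(\by)}{g(\by)}\le s\quad\text{for all }\by\in\X,
\]
which is the formula for $h$. Since $h$ is of Legendre type and $\nabla h=\bxi\circ\tau^{-1}$, we have $\inte(\dom h^*)=\bxi(\X)$ and $\nabla h^*=\tau\circ\bxi^{-1}$. Finally, if $\bu=\bxi(\bx)$, then $\bM^{-1}(\bu;1)=(\bx;1)/g(\bx)$, so $h^*(\bu)=f(\bx)/g(\bx)=\lambda f(\bz/\lambda)$.\qed

\end{document}
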